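# How Far Mode-wise Mixing Can Reduce the Coherence of a Khatri–Rao Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malik and Becker [arXiv:1911.08424] analyze the Kronecker fast Johnson–Lindenstrauss transform (KFJLT) on a Khatri–Rao product with $P$ factors and $R$ columns. They bound the coherence after each factor is mixed by an orthogonal matrix, and then sample rows. We determine the best worst-case outcome of both steps, up to a factor $C^P$, when the mixing may depend on the input. Suppose the mode sizes are powers of two and at least $R\ge3$. Then the best achievable coherence exceeds its ideal value by the factor $\Theta(\min\{P,\ln R\})^P$. We also prove matching bounds on the embedding dimension, for $R\ge800$, distortion $\varepsilon\le1/2$ and success probability $0.99$, among sketches whose rows are i.i.d. Kronecker products of independent isotropic vectors. For fixed $P$, a KFJLT preceded by zero padding and an input-dependent change of basis in each mode needs only $O(R/\varepsilon^2)$ rows. For $R\ge e^{P^2}$, there is an input on which every sketch in the class needs $c^PP!\,R/\varepsilon$ rows.

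## 1. Introduction

The Schur–Horn theorem implies that any matrix can be rotated into ideal position for uniform row sampling.

**Theorem 1.1** (Horn [11]). *If $\mathbf X\in\mathbb R^{I\times R}$ has rank $R$, there is an orthogonal $\mathbf Q$ such that all leverage scores of $\mathbf{QX}$ equal $R/I$.*

The coherence $\mu$, which is the largest leverage score, can be no smaller than this. When $\mathbf X=\mathbf X^{(1)}\odot\cdots\odot\mathbf X^{(P)}$ is a Khatri–Rao product with $\mathbf X^{(p)}\in\mathbb R^{I_p\times R}$, it has $\tilde I=I_1\cdots I_P$ rows, and a general rotation is too expensive. The following rotations act on the factors separately.

**Definition 1.2.** A *mode-wise mixing* is a matrix $\boldsymbol\Phi=\mathbf Q^{(1)}\otimes\cdots\otimes\mathbf Q^{(P)}$ with each $\mathbf Q^{(p)}\in\mathbb R^{I_p\times I_p}$ orthogonal.

The KFJLT [5, 12] is a random mode-wise mixing followed by uniform sampling. The analysis of Malik and Becker [17] rests on the estimate
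$$\mu(\boldsymbol\Phi\mathbf X)\le\frac1{\tilde I}\prod_{p=1}^P2R\ln(2I_pR/\eta),\tag{1}$$
which holds with probability at least $1-P\eta$. It yields a subspace embedding with about $2^PR^{P+1}\varepsilon^{-2}$ rows, times $P+1$ logarithms.

In this paper, we ask what this argument can give with the best possible mixing, chosen with full knowledge of $\mathbf X$. In other words, we look for the Kronecker version of Theorem 1.1. Put
$$m_1=\min\{P,\ \ln R\},\qquad m_2=\min\Big\{P,\ 1+\frac{\ln R}{P}\Big\}.$$
Let each $I_p\ge R$ be a power of two. Up to factors $C^P$, and in the worst case over $\mathbf X$, we show that

- the optimal coherence is $m_1^PR/\tilde I$, for $R\ge3$ (Theorems 4.2 and 4.5);
- the optimal number of rows is $R(m_2^P\varepsilon^{-1}+\varepsilon^{-2})$, for $R\ge800$, $\varepsilon\le1/2$ and success probability $0.99$ (Theorems 4.3 and 4.6).

The second statement concerns sketches whose rows are i.i.d. Kronecker products of independent isotropic vectors. This class includes every mode-wise mixing followed by uniform sampling with replacement.

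Both upper bounds are attained by the KFJLT itself, after a cheap change of basis in each mode and, for the row bound, zero padding. For fixed $P$, all logarithms disappear and the dependence on $R$ is linear. The constant, however, grows like $P!$ when $R$ is large, and knowing the input does not help. Section 5 shows that the logarithm-free coherence bound needs both the dependence on the input and the Kronecker structure of the columns.

## 2. Other Related Work

Jin et al. [12], Ahle et al. [1] and Bamberger et al. [4] prove Johnson–Lindenstrauss guarantees for the KFJLT on arbitrary vectors. The lower bounds in [1, 4] concern particular distributions that are fixed before the input is chosen, so they do not apply to a sketch designed for its input.

For the tensor random projection [20] with sub-Gaussian factors, Beretta and Musco [6] show that $C^PR\varepsilon^{-2}\log^{P+1}(R/(\varepsilon\delta))$ rows give an oblivious subspace embedding. For fixed $P$ and large $R$, this is the best earlier two-sided guarantee we know of in our class of sketches. Camaño et al. [8] obtain a bound linear in $R$ when only the smallest singular value is controlled.

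Cheng et al. [9] and Larsen and Kolda [15] sample the modes independently, with probabilities that depend on the input. Their guarantees require order $R^P$ rows. The inequality $\mu(\mathbf X)\le\prod_p\mu(\mathbf X^{(p)})$ from [9], combined with Theorem 1.1, gives a mode-wise mixing with coherence at most $R^P/\tilde I$. Bharadwaj et al. [7] sample from the exact leverage scores and need only $O(\varepsilon^{-2}R\log R)$ rows for every $P$. They draw each mode conditionally on the previous ones, so our lower bound measures the cost of keeping the modes independent.

Several ideas in our proofs are borrowed. The bases we use are those of the higher-order SVD [10]. Lemma 4.1 is a form of the monotonicity of $\operatorname{tr}(\rho^2\sigma^{-1})$ under partial traces [19], although we prove it directly. The dyadic decomposition in Theorem 4.2 follows the Paley–Zygmund treatment of random Fourier series [13]. Selecting Hadamard columns by a code goes back at least to Ailon and Liberty [2]. Finally, Alon et al. [3], improving on Kashin and Szarek [14], showed that representing $N$ unit vectors isometrically by random variables can require sup norm of order $\sqrt{\log N}$. Lemma 4.4 is a version of this fact which applies to almost all of the vectors and also bounds the probability of the large values.

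## 3. Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathrm{Id}$ for identity matrices, $\mathbf A^+$ for the pseudoinverse, and $\mathbb E[Z;A]$ for $\mathbb E[Z1_A]$. The letters $c$ and $C$ denote positive absolute constants. A random vector $\mathbf v$ is *isotropic* if $\mathbb E\,\mathbf v\mathbf v^\top=\mathrm{Id}$.

A Khatri–Rao product is a matrix $\mathbf X$ with columns $\mathbf x_r=\bigotimes_p\mathbf x_r^{(p)}$. The columns of $\mathbf U$ form an orthonormal basis for its range, and $\boldsymbol\Pi=\mathbf U\mathbf U^\top$. The leverage scores are the diagonal entries of $\boldsymbol\Pi$. Hence
$$\tilde I\mu(\boldsymbol\Phi\mathbf X)=\max\ \mathbf v^\top\boldsymbol\Pi\mathbf v,\tag{2}$$
where the maximum is over all $\mathbf v=\bigotimes_p\mathbf v^{(p)}$ with $\mathbf v^{(p)}$ a row of $\sqrt{I_p}\,\mathbf Q^{(p)}$.

For $S\subseteq[P]$, let $\boldsymbol\Pi_S$ be the partial trace of $\boldsymbol\Pi$ over the modes outside $S$. It is characterized by $\operatorname{tr}(\boldsymbol\Pi_S\mathbf A)=\operatorname{tr}(\boldsymbol\Pi(\mathbf A\otimes\mathrm{Id}))$ for all $\mathbf A$ acting on the modes in $S$. We abbreviate $\boldsymbol\Pi_{\{p\}}$ to $\boldsymbol\Pi_p$. Let $\mathbf b^{(p)}_1,\mathbf b^{(p)}_2,\dots$ be an orthonormal eigenbasis of $\boldsymbol\Pi_p$, ordered by decreasing eigenvalue.

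**Definition 3.1** (Product sketch). A *product sketch* $\mathbf M\in\mathbb R^{J\times\tilde I}$ has i.i.d. rows distributed as $J^{-1/2}(\mathbf v^{(1)}\otimes\cdots\otimes\mathbf v^{(P)})^\top$, where the $\mathbf v^{(p)}$ are independent and isotropic. Their distributions may depend on $\mathbf X$. We say that $\mathbf M$ *$\varepsilon$-embeds* $\mathbf X$ if $\|\mathbf U^\top\mathbf M^\top\mathbf M\mathbf U-\mathrm{Id}\|_2\le\varepsilon$.

A fixed mode-wise mixing, followed by rescaled i.i.d. sampling from any positive product distribution, is a product sketch. This remains true if the factors are first padded with zero rows.

For $I_p$ a power of two, we index coordinates by $0,\dots,I_p-1$ and identify these integers with their binary expansions. The Hadamard matrix has entries $\mathbf H^{(p)}_{ha}=I_p^{-1/2}(-1)^{h\cdot a}$. The $\mathbf D^{(p)}$ are independent diagonal matrices of i.i.d. Rademacher signs.

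**Definition 3.2** (Aligned KFJLT). Let $a(1),a(2),\dots$ be distinct integer labels with $0\le a(i)\le i^5$. Let $\mathbf E^{(p)}$ be an orthogonal matrix with $\mathbf E^{(p)}\mathbf b_i^{(p)}=\mathbf e_{a(i)}$ for all $i\le\operatorname{rank}\boldsymbol\Pi_p$. The *aligned mixing* is
$$\boldsymbol\Phi=\bigotimes_{p=1}^P\mathbf H^{(p)}\mathbf D^{(p)}\mathbf E^{(p)}.$$
The *aligned KFJLT* consists of $J$ rows of $\sqrt{\tilde I/J}\,\boldsymbol\Phi$, drawn uniformly with replacement.

The *plain labels* $a(i)=i-1$ are available for all power-of-two mode sizes. For the *coded labels*, $a(i)$ is the least nonnegative integer that is not the XOR of at most five earlier labels, where the empty XOR is $0$. At most $i^5$ values are excluded, so $a(i)\le i^5$. Any set of at most six coded labels is linearly independent over $\mathbb F_2$. We use these labels when all $I_p>R^5$.

We need four known results. The first is hypercontractivity.

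**Lemma 3.3** ([18, Theorem 9.21]). *If $f$ is a polynomial of degree at most $d$ in independent Rademacher variables and $q\ge2$, then $\|f\|_{L_q}\le(q-1)^{d/2}\|f\|_{L_2}$.*

The second is the sixth moment case of a theorem of Tikhomirov.

**Lemma 3.4** ([21, Corollary 2]). *Let $\mathbf u_1,\dots,\mathbf u_J\in\mathbb R^R$ be i.i.d., centered and isotropic, with $J\ge2R$ and $\mathbb E\langle\mathbf u_1,\mathbf z\rangle^6\le\kappa^3$ for all unit vectors $\mathbf z$. With probability at least $1-1/R$,*
$$\Big\|\frac1J\sum_j\mathbf u_j\mathbf u_j^\top-\mathrm{Id}\Big\|_2\le C\Big(\frac1J\max_j\|\mathbf u_j\|_2^2+\kappa\sqrt{R/J}\Big).$$

The last two are the Vapnik–Chervonenkis (VC) law of large numbers and Lévy's inequality.

**Lemma 3.5** ([22, Theorem 8.3.23]). *For $N$ i.i.d. points and a class of sets of VC dimension $d\ge1$, the largest absolute difference between empirical and true probabilities over the class has expectation at most $C\sqrt{d/N}$.*

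**Lemma 3.6** ([16, Proposition 2.3]). *If $\boldsymbol\Delta_1,\dots,\boldsymbol\Delta_J$ are independent and symmetrically distributed in a normed space, then $\mathbb P(\max_j\|\boldsymbol\Delta_j\|>s)\le2\,\mathbb P(\|\sum_j\boldsymbol\Delta_j\|>s)$ for all $s>0$.*

## 4. Main Results

We begin with the upper bounds. The Kronecker structure of the columns enters only through the next lemma. It says that all partial traces of $\boldsymbol\Pi$ decay in the bases $\mathbf b_i^{(p)}$, however ill-conditioned $\mathbf X$ is.

**Lemma 4.1.** *Let $\mathbf X$ be a Khatri–Rao product of rank $\alpha$.*

*(a) For nonempty $T\subseteq[P]$, we have $\operatorname{rank}\boldsymbol\Pi_T\le\alpha$ and $\operatorname{range}\boldsymbol\Pi\subseteq\operatorname{range}(\boldsymbol\Pi_T\otimes\mathrm{Id})$.*

*(b) Let $p\in S\subseteq[P]$, and let $\mathbf F$ project mode $p$ orthogonally onto $\operatorname{span}\{\mathbf b_i^{(p)}:i\ge n\}$. Then $\|\mathbf F\boldsymbol\Pi_S\|_{\mathrm F}^2\le\alpha^2/n$.*

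*Proof.* A vector $\mathbf w$ lies in $\ker\boldsymbol\Pi_T$ exactly when $\boldsymbol\Pi(\mathbf w\otimes\mathbf y)=0$ for all $\mathbf y$. This gives the inclusion in (a). Choose $\alpha$ columns $\mathbf x_r$ that span the range of $\mathbf X$. Every $\mathbf w$ orthogonal to the corresponding $\alpha$ vectors $\bigotimes_{p\in T}\mathbf x_r^{(p)}$ lies in $\ker\boldsymbol\Pi_T$. This gives the rank bound.

For (b), set
$$T=\{p\}\cup([P]\setminus S),\qquad\mathbf Z=\boldsymbol\Pi_T\otimes\mathrm{Id},\qquad\mathbf A=\mathbf F\boldsymbol\Pi_S,\qquad\hat{\mathbf A}=\mathbf A\otimes\mathrm{Id}.$$
By (a), $\boldsymbol\Pi=\boldsymbol\Pi(\mathbf Z^+)^{1/2}\mathbf Z^{1/2}$. The Cauchy–Schwarz inequality gives
$$\|\mathbf A\|_{\mathrm F}^2=\operatorname{tr}(\boldsymbol\Pi\hat{\mathbf A})\le\operatorname{tr}(\boldsymbol\Pi\mathbf Z^+)^{1/2}\operatorname{tr}(\mathbf Z\hat{\mathbf A}\hat{\mathbf A}^\top)^{1/2}.$$
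The first trace on the right equals $\operatorname{tr}(\boldsymbol\Pi_T\boldsymbol\Pi_T^+)=\operatorname{rank}\boldsymbol\Pi_T\le\alpha$. In the second, we trace out the modes outside $S$ and obtain $\operatorname{tr}((\boldsymbol\Pi_p\otimes\mathrm{Id})\mathbf A\mathbf A^\top)$. Since $\operatorname{tr}\boldsymbol\Pi_p=\alpha$, the eigenvalues of $\boldsymbol\Pi_p$ with index at least $n$ are at most $\alpha/n$. As $\mathbf A=\mathbf F\mathbf A$, the second trace is at most $(\alpha/n)\|\mathbf A\|_{\mathrm F}^2$. Hence $\|\mathbf A\|_{\mathrm F}\le\alpha/\sqrt n$. ∎

Theorem 4.2 is our replacement for (1).

**Theorem 4.2.** *Let $\mathbf X$ be a Khatri–Rao product with $R\ge3$ columns, and let all $I_p$ be powers of two. Every aligned mixing satisfies*
$$\mathbb E\,\mu(\boldsymbol\Phi\mathbf X)\le7(93m_1)^P\,\frac R{\tilde I}.$$

*Proof.* Let $\alpha=\operatorname{rank}\mathbf X$, and write all matrices in the bases $\mathbf b_i^{(p)}$. By Lemma 4.1(a), nonzero entries of $\boldsymbol\Pi$ involve only mode-$p$ indices $i\le\operatorname{rank}\boldsymbol\Pi_p\le R$. For these indices, row $h_p$ of $\sqrt{I_p}\,\mathbf H^{(p)}\mathbf D^{(p)}\mathbf E^{(p)}$ has coordinates
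$$\gamma_{p,i}=\xi_{p,i}(-1)^{h_p\cdot a(i)},\tag{3}$$
where the $\xi_{p,i}$ are independent Rademacher variables.

Expand the quadratic form in (2), and group the terms by the set $S$ of modes in which the row and column indices differ. Since $\gamma_{p,i}^2=1$, summing over the other modes produces a partial trace:
$$\mathbf v^\top\boldsymbol\Pi\mathbf v=\alpha+\sum_{S\ne\emptyset}f_S(\mathbf h),\qquad f_S(\mathbf h)=\sum_{\substack{\mathbf i,\mathbf j\\ i_p\ne j_p\ \forall p\in S}}(\boldsymbol\Pi_S)_{\mathbf i\mathbf j}\prod_{p\in S}\gamma_{p,i_p}\gamma_{p,j_p}.$$
Let $s=|S|$. Let $f_{S,k}$ collect the terms whose largest index lies in $[2^{k-1},2^k)$. Only the values $1\le k\le1+\log_2R\le3\ln R$ occur.

Apply Lemma 4.1(b) to each of the $2s$ index positions, using the symmetry of $\boldsymbol\Pi_S$. The squares of the entries appearing in $f_{S,k}$ then sum to at most $4s\alpha^22^{-k}$. Each monomial in the $\xi_{p,i}$ arises from $2^s$ terms, by exchanging $i_p$ and $j_p$. So, for fixed $\mathbf h$,
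$$\|f_{S,k}(\mathbf h)\|_{L_2}\le(2^s\cdot4s)^{1/2}\alpha2^{-k/2}\le3^s\alpha2^{-k/2}.$$

All labels in $f_{S,k}$ are below $2^{5k}$. Thus $f_{S,k}$ depends only on the lowest $5k$ bits of each $h_p$ with $p\in S$, and its maximum over $\mathbf h$ is a maximum of at most $2^{5ks}$ polynomials of degree $2s$. Lemma 3.3 with $q=5k$ gives
$$\mathbb E\max_{\mathbf h}|f_{S,k}(\mathbf h)|\le2^{5ks/q}q^s\,3^s\alpha2^{-k/2}=(30k)^s\alpha2^{-k/2}.$$
Summing over $S$ and $k$, we get
$$\tilde I\,\mathbb E\,\mu(\boldsymbol\Phi\mathbf X)\le\alpha+\alpha\sum_{1\le k\le3\ln R}(31k)^P2^{-k/2}.$$
For all $k>0$ we have $k^P2^{-k/4}\le(3P)^P$. In the range of summation, therefore, $k^P2^{-k/4}\le(3m_1)^P$. The claim follows since $\sum_{k\ge1}2^{-k/4}<6$. ∎

With plain labels, Theorem 4.2 and the sampling lemma [17, Lemma 3.7] give an embedding with $(Cm_1)^P\varepsilon^{-2}R\ln R$ rows at constant failure probability. Coded labels remove the remaining logarithm. The full rank assumption below is harmless, since redundant columns can be replaced by standard basis vectors.

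**Theorem 4.3.** *Let $\mathbf X$ be a Khatri–Rao product of full column rank $R\ge800$, padded so that each $I_p$ is a power of two exceeding $R^5$. Let $0<\varepsilon\le1/2$. If*
$$J\ge C^PR\big(m_2^P\varepsilon^{-1}+\varepsilon^{-2}\big),$$
*then the aligned KFJLT with coded labels $\varepsilon$-embeds $\mathbf X$ with probability at least $0.99$. In particular, some fixed choice of the signs gives a product sketch with this property.*

*Proof.* Write the rows of $\mathbf M\mathbf U$ as $\mathbf u_j^\top/\sqrt J$. For a unit vector $\mathbf z$, the quantity $\langle\mathbf u_j,\mathbf z\rangle$ is a multilinear form in the $P$ sign vectors (3), and its squared coefficients sum to one.

First condition on $\xi$. The $\mathbf u_j$ are then i.i.d. The signs (3) are independent across modes, and they are unbiased and six-wise independent within each mode. Moments of order at most six therefore agree with those for fully independent signs. So $\mathbf u_j$ is centered and isotropic, and by Lemma 3.3 we may take $\kappa=5^P$ in Lemma 3.4.

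It remains to bound $\max_j\|\mathbf u_j\|_2^2$. By Theorem 4.2, its expectation is at most $7(93P)^PR$. For a second bound, we condition on the sampled indices instead, so that the signs in each row are fully independent. Put $q=2+2(\ln R)/P$. As in [6], Lemma 3.3 and the triangle inequality show that $\|\mathbf u_j\|_2^2$ has $L_q$ norm at most $(2q)^PR$. With $\tau=(2eq)^PR$, it follows that
$$\mathbb E\big[\|\mathbf u_j\|_2^4;\ \|\mathbf u_j\|_2^2>\tau\big]\le R^2(2q)^{2P}e^{-P(q-2)}=R\big(4q^2e^{-(q-2)/2}\big)^P\le25^PR.$$
Bounding the largest value above $\tau$ by the Euclidean norm of all such values gives $\mathbb E\max_j\|\mathbf u_j\|_2^2\le\tau+5^P\sqrt{JR}$. The two bounds together imply
$$\mathbb E\max_j\|\mathbf u_j\|_2^2\le7(93m_2)^PR+5^P\sqrt{JR}.$$
By Markov's inequality and Lemma 3.4, with probability at least $1-1/200-1/R\ge0.99$ the distortion is at most
$$C\big((93m_2)^PR/J+5^P\sqrt{R/J}\big).$$
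This is at most $\varepsilon$ under the assumption on $J$. ∎

We turn to the lower bounds. They use a family of vectors, almost none of which can be flattened by any single change of basis.

**Lemma 4.4.** *For all sufficiently large $n$, there are $N=n^3$ unit vectors $\mathbf y_r\in\mathbb R^n$ with the following properties.*

*(a) $N^{-1}\sum_r\mathbf y_r\mathbf y_r^\top\preceq(4/n)\,\mathrm{Id}$.*

*(b) Let $1\le t\le(\ln n)/20$, and let $\boldsymbol\theta$ be any random unit vector with $\mathbb E\,\boldsymbol\theta\boldsymbol\theta^\top\preceq(80/n)\,\mathrm{Id}$. For all but at most $N/\sqrt n$ indices $r$,*
$$\mathbb P\big(n\langle\boldsymbol\theta,\mathbf y_r\rangle^2\ge t\big)\ge e^{-4t}/2.$$

*Proof.* Draw independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_N$. With probability tending to one, $n/2\le\|\mathbf g_r\|_2^2\le2n$ for all $r$, and $N^{-1}\sum_r\mathbf g_r\mathbf g_r^\top\preceq2\,\mathrm{Id}$. Consider the sets
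$$\{\mathbf g:\ |\langle\boldsymbol\theta,\mathbf g\rangle|\ge b,\ |\langle\boldsymbol\theta',\mathbf g\rangle|\ge b\},$$
for unit vectors $\boldsymbol\theta,\boldsymbol\theta'$ and $b>0$. They are Boolean combinations of four half-spaces, so they form a class of VC dimension $O(n)$. By Lemma 3.5, with probability at least $1/2$ their empirical and Gaussian measures all differ by at most $C/n$. Fix a sample with all these properties, and put $\mathbf y_r=\mathbf g_r/\|\mathbf g_r\|_2$. Then (a) holds.

For (b), let $\chi_{\boldsymbol\theta}(\mathbf g)$ be the indicator of $|\langle\boldsymbol\theta,\mathbf g\rangle|\ge\sqrt{2t}$. Its Gaussian mean $\rho$ is at least $e^{-4t}$. An even function has only even Hermite coefficients, so the Gaussian covariance of $\chi_{\boldsymbol\theta}$ and $\chi_{\boldsymbol\theta'}$ is at most $\langle\boldsymbol\theta,\boldsymbol\theta'\rangle^2$.

Let $Z_r=\mathbb E_{\boldsymbol\theta}\,\chi_{\boldsymbol\theta}(\mathbf g_r)$, and let $\boldsymbol\theta'$ be an independent copy of $\boldsymbol\theta$. Then
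$$\frac1N\sum_r(Z_r-\rho)^2=\mathbb E_{\boldsymbol\theta,\boldsymbol\theta'}\frac1N\sum_r\big(\chi_{\boldsymbol\theta}(\mathbf g_r)-\rho\big)\big(\chi_{\boldsymbol\theta'}(\mathbf g_r)-\rho\big)\le\mathbb E\langle\boldsymbol\theta,\boldsymbol\theta'\rangle^2+\frac{3C}n\le\frac{80+3C}n.$$
The fraction of indices with $Z_r<\rho/2$ is therefore $O(e^{8t}/n)=O(n^{-0.6})$, which is below $n^{-1/2}$ for large $n$. Finally, $\chi_{\boldsymbol\theta}(\mathbf g_r)=1$ implies $n\langle\boldsymbol\theta,\mathbf y_r\rangle^2\ge t$. ∎

We now define one matrix $\mathbf X_\star$ that serves for both lower bounds. Assume that all $I_p\ge R$, and let $n=\lfloor e^{m_1/3}\rfloor$. Fix an absolute constant $m_0\ge100$ such that, whenever $m_1\ge m_0$, Lemma 4.4 applies, $\ln n\ge m_1/5$, and $\sqrt n>m_1$.

If $m_1<m_0$, let $\mathbf X_\star$ consist of $R$ distinct standard basis vectors. Otherwise, put
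$$N=n^3\le\min\{R,e^P\},\qquad K=\lfloor R/N\rfloor\ge R/(2e^P),$$
and consider the Kronecker vectors
$$\mathbf y_r^{\otimes(P-1)}\otimes\mathbf e_k,\qquad r\in[N],\ k\in[K],$$
with $\mathbf y_r\in\mathbb R^n$ and $\mathbf e_k\in\mathbb R^K$ padded by zeros. Take a maximal independent subset, and complete it with standard basis vectors to a Khatri–Rao product $\mathbf X_\star$ with $R$ independent columns.

We record two facts for the case $m_1\ge m_0$. Let $\mathbf v=\bigotimes_p\mathbf v^{(p)}$ have independent isotropic factors. For $p<P$, let $\mathbf w_p$ consist of the first $n$ coordinates of $\mathbf v^{(p)}$, and put $s_p=\|\mathbf w_p\|_2^2/n$. Let $\mathbf w_P$ consist of the first $K$ coordinates of $\mathbf v^{(P)}$, and put $s_P=\|\mathbf w_P\|_2^2/K$. Then $\mathbb Es_p=1$ for all $p$.

First, the $K$ vectors belonging to a given $r$ are orthonormal, so
$$\mathbf v^\top\boldsymbol\Pi\mathbf v\ \ge\ Y_r:=Ks_P\prod_{p<P}\langle\mathbf w_p,\mathbf y_r\rangle^2.\tag{4}$$
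Second, let $p<P$ and $1\le t\le m_1/100$, and let $A$ be an event with $\mathbb E[s_p;A]\ge1/80$. Under the probability measure with density proportional to $s_p1_A$, the vector $\boldsymbol\theta=\mathbf w_p/\|\mathbf w_p\|_2$ satisfies the hypothesis of Lemma 4.4(b). Hence
$$\mathbb E\big[s_p;\ A\cap\{\langle\mathbf w_p,\mathbf y_r\rangle^2\ge ts_p\}\big]\ge e^{-4t}/160\tag{5}$$
for all but at most $N/\sqrt n$ indices $r$. We call the remaining indices *exceptional* for mode $p$.

**Theorem 4.5.** *Let $R\ge3$ and $I_p\ge R$ for all $p$. Every mode-wise mixing $\boldsymbol\Phi$ satisfies*
$$\mu(\boldsymbol\Phi\mathbf X_\star)\ge(cm_1)^P\,\frac R{\tilde I}.$$

*Proof.* If $m_1<m_0$, this follows from $\mu\ge R/\tilde I$ by taking $c\le1/m_0$. Otherwise, let $\mathbf v^{(p)}$ be a uniformly random row of $\sqrt{I_p}\,\mathbf Q^{(p)}$. Apply (5) with $t=m_1/100$ and $A=\{s_p\ge1/2\}$, noting that $\mathbb E[s_p;A]\ge1/2$.

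By averaging, some $r$ is exceptional for at most $P/\sqrt n$ modes. In each other mode $p<P$, some row has $\langle\mathbf w_p,\mathbf y_r\rangle^2\ge t/2$. By isotropy, each exceptional mode has a row with $\langle\mathbf w_p,\mathbf y_r\rangle^2\ge1$, and mode $P$ has a row with $s_P\ge1$. Choosing these rows in (2) and (4) gives
$$\tilde I\mu(\boldsymbol\Phi\mathbf X_\star)\ge K2^{-P}t^{P-1-P/\sqrt n}\ge K(t/8)^P,$$
where we used $t\le2^P$ and $t^{1/\sqrt n}\le2$. The claim follows from $K\ge R/(2e^P)$. ∎

Large coherence does not by itself force a large sample, because the heavy rows might be too rare to matter. The next theorem shows that Theorem 4.3 is nevertheless sharp up to $C^P$.

**Theorem 4.6.** *Let $R\ge800$, $0<\varepsilon\le1/2$, and $I_p\ge R$ for all $p$. If a product sketch with $J$ rows $\varepsilon$-embeds $\mathbf X_\star$ with probability at least $0.99$, then*
$$J\ge c^PR\big(m_2^P\varepsilon^{-1}+\varepsilon^{-2}\big).$$

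*Proof.* Clearly $J\ge R$. Let $\mathbf u=\mathbf U^\top\mathbf v$, which is isotropic in $\mathbb R^R$. Let $\mathbf u_j$ and $\mathbf u_j'$ be the copies of $\mathbf u$ coming from two independent sketches, and put
$$\boldsymbol\Delta_j=(\mathbf u_j\mathbf u_j^\top-\mathbf u'_j\mathbf u_j'^\top)/J.$$
These matrices are independent and symmetrically distributed, and
$$\mathbb P\Big(\Big\|\sum_j\boldsymbol\Delta_j\Big\|_2>2\varepsilon\Big)\le0.02.\tag{6}$$

*Step 1: the term $R/\varepsilon^2$.* A successful sketch has $\sum_j\|\mathbf u_j\|_2^2\ge JR/2$, and hence $\sum_j\|\mathbf u_j\|_2^4\ge JR^2/4$. By Markov's inequality, $\sum_j\langle\mathbf u_j,\mathbf u_j'\rangle^2\le100JR$ with probability at least $0.99$. So, with probability at least $0.97$,
$$\sum_j\|\boldsymbol\Delta_j\|_{\mathrm F}^2\ge\frac{R^2/2-200R}J\ge\frac{R^2}{4J}.$$
Multiplying the $\boldsymbol\Delta_j$ by independent Rademacher signs $\sigma_j$ preserves their joint distribution. Given the $\boldsymbol\Delta_j$, the variable $Z=\|\sum_j\sigma_j\boldsymbol\Delta_j\|_{\mathrm F}^2$ satisfies $\mathbb EZ=\sum_j\|\boldsymbol\Delta_j\|_{\mathrm F}^2$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge\mathbb EZ/2)\ge1/12$. Thus $\|\sum_j\boldsymbol\Delta_j\|_2^2\ge R/(8J)$ with probability at least $0.08$. Comparing with (6),
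$$J\ge R/(32\varepsilon^2).\tag{7}$$

This proves the theorem if $m_2<m_0$. Assume from now on that $m_2\ge m_0$. Then $\ln R\ge P\ge m_0$, so $m_1=P$ and $m_2\le2(\ln R)/P$. Put $t=m_2/100$.

*Step 2: heavy rows must be rare.* Let $B=2\varepsilon J+2R$ and $\omega=\mathbb P(\|\mathbf u\|_2^2>B)$. If $\|\mathbf u_j\|_2^2>B$ and $\|\mathbf u_j'\|_2^2\le2R$, then $\|\boldsymbol\Delta_j\|_2>2\varepsilon$. For each $j$, this happens with probability at least $\omega/2$. Lemma 3.6 and (6) give $(1-\omega/2)^J\ge0.96$, so
$$J\omega\le0.1.\tag{8}$$

*Step 3: the variance cannot be carried by very long factors.* Let $Y=N^{-1}\sum_rY_r$. By (4), $Y\le\|\mathbf u\|_2^2$. Each $Y_r$ is a sum of $K$ squared inner products of $\mathbf v$ with unit vectors in the range of $\mathbf X_\star$. The sample average of $Y$ is therefore at least $K/2$ when the sketch succeeds. By (8), with probability at least $0.89$ the sketch succeeds and every sample has $Y\le B$. Hence
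$$\mathbb E[Y;\ Y\le B]\ge0.4K.\tag{9}$$

Let $L_p$ be the least $L\ge1$ with $\mathbb E[s_p;s_p\le L]\ge1/40$, and put $\Lambda=\prod_pL_p$. If $L_p>1$, then $\mathbb E[s_p;s_p<L_p]\le1/40$. Independence of the modes and Lemma 4.4(a) then give
$$\mathbb E[Y;\ s_p<L_p]\le4K\,\mathbb E[s_p;\ s_p<L_p]\le K/10.$$

Let $W=\prod_p\max\{s_p,1\}$, so that $\mathbb EW\le2^P$. On the event $W<\sqrt\Lambda$, which is empty if $\Lambda=1$, we have
$$\sum_p1_{\{s_p<L_p\}}\ln L_p>\tfrac12\ln\Lambda.$$
Multiplying by $Y$ and taking expectations gives $\mathbb E[Y;W<\sqrt\Lambda]\le K/5$. Together with (9), this yields
$$K/5\le B\,\mathbb P(W\ge\sqrt\Lambda)\le2^PB/\sqrt\Lambda.\tag{10}$$

*Step 4: heavy rows occur.* The event $A_p=\{1/80\le s_p\le L_p\}$ satisfies $\mathbb E[s_p;A_p]\ge1/80$. Apply (5) with these events. Since $P<\sqrt n$, some $r$ is exceptional for no mode. For this $r$,
$$\mathbb P\big(\langle\mathbf w_p,\mathbf y_r\rangle^2\ge t/80\big)\ge\frac{e^{-4t}}{160L_p}\quad(p<P),\qquad\mathbb P(s_P\ge1/80)\ge\frac1{80L_P}.$$
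By independence,
$$\mathbb P\big(Y_r\ge Kt^{P-1}80^{-P}\big)\ge(e^{-4t}/160)^P/\Lambda.$$
Suppose that $B<Kt^{P-1}80^{-P}$. Then (10) gives $\Lambda\le t^{2P}\le e^{2tP}$. Since $160\le e^{6t}$ and $tP\le(\ln R)/50$, we obtain
$$\omega\ge e^{-12tP}\ge R^{-0.24}>1/J,$$
which contradicts (8).

So $B\ge Kt^{P-1}80^{-P}\ge(cm_2)^PR$. By (7), $B\le34\varepsilon J$. These two inequalities and (7) prove the theorem. ∎

Theorem 4.6 also applies when the distributions of the factors are themselves random, as they are for the KFJLT. Indeed, some realization of these distributions must have success probability at least $0.99$.

For $R\ge e^{P^2}$ we have $m_1=m_2=P$. In this range, the optimal coherence and number of rows are, up to factors $C^P$,
$$P!\,\frac R{\tilde I}\qquad\text{and}\qquad\frac{P!\,R}{\varepsilon}+\frac R{\varepsilon^2}.$$
For fixed $P$ and $\varepsilon$, Theorem 4.3 uses $O(R)$ rows, compared with $R\log^{P+1}R$ in [6] and $R^{P+1}$ times logarithms in [17]. Those two guarantees have the advantages of being oblivious and of allowing any failure probability. On the other hand, Theorem 4.6 shows that no product sketch, oblivious or not, achieves $C^PR$ rows for all $P$ and $R$.

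**Remark 4.7.** The alignment can be computed without forming $\mathbf X$. Let $\mathbf G_p=\mathbf X^{(p)\top}\mathbf X^{(p)}$, and let $*$ denote the entrywise product. Let $\mathbf G$ be the entrywise product of all the $\mathbf G_p$, and let $\mathbf G_{-p}$ be the same product with $\mathbf G_p$ omitted. From $\boldsymbol\Pi=\mathbf X\mathbf G^+\mathbf X^\top$ we get
$$\boldsymbol\Pi_p=\mathbf X^{(p)}(\mathbf G^+*\mathbf G_{-p})\mathbf X^{(p)\top}.$$
Such products of Gram matrices also appear in [7]. With thin QR factorizations, the required eigenvectors cost $O(R^2\sum_pI_p+PR^3)$ arithmetic operations, where the $I_p$ are the sizes before padding. Given the labels, which do not depend on $\mathbf X$, each row of the sketched matrix costs $O(PR^2)$ operations by (3). The padded factors are never formed.

## 5. Examples

The constant $c$ in Theorem 4.5 is small, so we first give an explicit example with a good constant. The other two examples concern the hypotheses of Theorem 4.2.

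### 5.1. Example 1: Three Columns

Let $\mathbf y_1,\mathbf y_2,\mathbf y_3$ be unit vectors with pairwise inner products $-1/2$, and let $\mathbf X$ have columns $\mathbf y_r^{\otimes P}$. Then every mode-wise mixing has $\mu(\boldsymbol\Phi\mathbf X)\ge(3/2)^P/\tilde I$.

To see this, put $M_{p,r}=\sqrt{I_p}\,\|\mathbf Q^{(p)}\mathbf y_r\|_\infty$. Bell's inequality $z_1z_2+z_1z_3+z_2z_3\ge-1$ holds on $[-1,1]^3$, as one checks at the vertices. Apply it to $z_r=\langle\mathbf v^{(p)},\mathbf y_r\rangle/M_{p,r}$ and average over the rows. This gives $\sum_{r<r'}(M_{p,r}M_{p,r'})^{-1}\le2$. By the AM–GM inequality, $(M_{p,1}M_{p,2}M_{p,3})^{2/3}\ge3/2$. Multiplying over $p$ shows that some $r$ has $\prod_pM_{p,r}^2\ge(3/2)^P$, and (2) gives the claim.

### 5.2. Example 2: Oblivious Mixing

Let $\boldsymbol\Phi$ be any random mode-wise mixing chosen independently of the input, and suppose $I_P\ge R$. Take independent uniformly random unit vectors $\mathbf z_p\in\mathbb R^{I_p}$, and put
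$$\mathbf X=\mathbf z_1\otimes\cdots\otimes\mathbf z_{P-1}\otimes\mathbf V,$$
where $\mathbf V$ has $R$ orthonormal columns. Then $\mu(\boldsymbol\Phi\mathbf X)\ge(R/I_P)\prod_{p<P}\|\mathbf Q^{(p)}\mathbf z_p\|_\infty^2$. Given $\boldsymbol\Phi$, the vectors $\mathbf Q^{(p)}\mathbf z_p$ are independent and uniform, and their squared sup norms have means at least $c(\ln I_p)/I_p$. Some fixed $\mathbf X$ therefore has
$$\mathbb E\,\mu(\boldsymbol\Phi\mathbf X)\ge\frac R{\tilde I}\prod_{p<P}c\ln I_p.$$
So a product of logarithms, as in (1), is unavoidable for oblivious mixing.

### 5.3. Example 3: A Column Without Kronecker Structure

Let $P=3$ and $I_1=I_2=I_3=I$, with $I$ large. There is a single vector $\mathbf g$ such that $\mu(\boldsymbol\Phi\mathbf g)\ge(\ln I)/(5\tilde I)$ for every mode-wise mixing.

Take $\mathbf g$ standard Gaussian in $\mathbb R^{I^3}$. For fixed $\boldsymbol\Phi$, the entries of $\boldsymbol\Phi\mathbf g$ are independent, and each exceeds $\sqrt{\ln I}$ in magnitude with probability at least $I^{-0.6}$. Hence
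$$\mathbb P\big(\|\boldsymbol\Phi\mathbf g\|_\infty\le\sqrt{\ln I}\big)\le\exp(-I^{2.4}).$$
The orthogonal group has an $I^{-2}$-net in the spectral norm of size at most $(3I^2)^{I^2}$. By a union bound, there is a $\mathbf g$ with $\|\mathbf g\|_2\le2I^{3/2}$ such that $\|\boldsymbol\Phi\mathbf g\|_\infty>\sqrt{\ln I}$ for all triples from the net. Every mode-wise mixing then has $\|\boldsymbol\Phi\mathbf g\|_\infty\ge\sqrt{\ln I}-6/\sqrt I$. The claim follows from $\mu(\boldsymbol\Phi\mathbf g)=\|\boldsymbol\Phi\mathbf g\|_\infty^2/\|\mathbf g\|_2^2$.

## 6. Conclusion

We have determined, up to factors $C^P$, the worst-case coherence of a Khatri–Rao product after the best mode-wise mixing, and the worst-case number of rows of the best product sketch at success probability $0.99$. Aligning the KFJLT with its input removes all logarithms for fixed $P$. A factorial in $P$ remains for large $R$, even when the input is known.

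The bases of the exponential factors in our upper and lower bounds are far apart. The row lower bound does not cover non-isotropic factors or general dependent rows. The alignment must also be recomputed when the factors change, so it does not allow a data tensor to be mixed once and reused across iterations, as is done in [5].
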